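\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Vo}{V_{\rm opt}}
\newcommand{\mo}{\mu^{\rm or}}

\title{Second-Order Optimality of Covariate Balancing\\ in Average Treatment Effect Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
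\maketitle

\begin{abstract}
Weighting estimators based on covariate balance attain the semiparametric efficiency bound for the average treatment effect when the propensity score and the outcome regressions are smooth enough. Such results do not say how fast efficiency can be approached. We determine the best possible speed, up to constants, for all H\"older exponents $\alpha$ (propensity score) and $\beta$ (outcome) with $\alpha+\beta>d/2$. The propensity score is unknown and the covariate density need not be smooth. We first find the minimax order of the remainder in the efficient linear expansion, and confirm that the candidate rate of Newey and Robins is optimal. We then find the minimax order of the excess of the mean squared error over the efficiency bound. It has three regimes, and it is polynomially smaller than the mean squared remainder when $\beta>\alpha+d/2$. Both rates are attained by explicit balancing weights that do not use the outcomes. Finally, we give an estimator that adapts to unknown smoothness. Its remainder has the minimax order when $|\alpha-\beta|>d/2$. When $|\alpha-\beta|<d/2$ it loses a power of $\log n$, which we prove cannot be reduced.
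\end{abstract}

\section{Introduction}

Let $O_i=(X_i,T_i,Y_i)$, $i=1,\dots,n$, be independent draws from a law $P$. Here $X_i\in[0,1]^d$ collects the covariates, $T_i\in\{0,1\}$ is the treatment, and $Y_i=Y_i(T_i)$ is the potential outcome that is observed. We take $\{Y(0),Y(1)\}$ to be independent of $T$ given $X$. For $t\in\{0,1\}$ write $A_t=1\{T=t\}$ and
\[
\pi_t(x)=\PP(T=t\mid X=x),\quad m_t(x)=\E\{Y(t)\mid X=x\},\quad \sigma_t^2(x)=\Var\{Y(t)\mid X=x\}.
\]
The propensity score is $\pi=\pi_1$, and the inverse probability weights are $w_t=1/\pi_t$. With $L=m_1-m_0$, the target is the average treatment effect (ATE) $\mu=\E L(X)$. Put $S=2T-1$, $\varepsilon=Y-m_T(X)$, and
\begin{equation}\label{eq:oracle}
\phi(O)=L(X)+S\,w_T(X)\,\varepsilon,\qquad \mo=\frac1n\sum_{i=1}^n\phi(O_i),\qquad \Vo=\Var\phi(O).
\end{equation}
The number $\Vo$ is the efficiency bound (Hahn, 1998). An estimator is efficient if it differs from the infeasible average $\mo$ by $o_p(n^{-1/2})$.

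The covariate balancing propensity score (CBPS) of Imai and Ratkovic (2014) chooses fitted probabilities $\hat\pi_i$ that make the two weighted groups alike. Fan, Imai, Lee, Liu, Ning and Yang (2021) proposed the balancing conditions
\begin{equation}\label{eq:ocbps}
\sum_{i=1}^n\Big(\frac{T_i}{\hat\pi_i}-\frac{1-T_i}{1-\hat\pi_i}\Big)\mathbf h_1(X_i)=0,\qquad
\sum_{i=1}^n\Big(\frac{T_i}{\hat\pi_i}-1\Big)\mathbf h_2(X_i)=0.
\end{equation}
Their Theorem 4.1 states that, with sieve bases $\mathbf h_1,\mathbf h_2$, the resulting inverse probability of treatment weighting (IPTW) estimator satisfies $\sqrt n(\hat\mu-\mu)\to N(0,\Vo)$ in distribution. If $\pi$ and $m_t$ have H\"older exponents $\alpha$ and $\beta$, its rate conditions amount to $\alpha,\beta>d/2$ and $\alpha+\beta>3d/2$. These are weaker than the conditions of Hirano, Imbens and Ridder (2003) and Chan, Yam and Zhang (2016). Han and Ding (2026) give a recent analysis of least squares balancing weights.

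The first-order question is settled for general estimators. Higher-order influence functions give efficiency whenever $\alpha+\beta>d/2$ (Robins et al., 2008), even if the covariate density is not smooth (Liu et al., 2017). Below this threshold, root-$n$ estimation is impossible (Robins et al., 2009). Efficient estimators can nevertheless approach their common limit at very different speeds. Newey and Robins (2018), building on Donald and Newey (1994), put forward
\begin{equation}\label{eq:NR}
\sqrt n\,\kappa^{-(\alpha+\beta)/d}+\kappa^{-\alpha/d}+\kappa^{-\beta/d}+\sqrt{\kappa/n}
\end{equation}
as a candidate for the optimal order of $\sqrt n(\hat\mu-\mo)$ for series estimators with $\kappa$ terms. They describe it as the fastest known rate. We are not aware of a matching lower bound. Nor are we aware of a sharp rate at which the mean squared error can approach $\Vo/n$ when the propensity score is unknown.

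This paper makes three contributions. First, we prove lower bounds over all estimators for the remainder and for the excess mean squared error (Section \ref{sec:lower}). Second, we construct an IPTW estimator that satisfies \eqref{eq:ocbps} and attains these bounds for all $\alpha+\beta>d/2$ (Section \ref{sec:method}). This replaces the limit statement of Fan et al.\ by exact rates. It shows that the minimum of \eqref{eq:NR} over $\kappa$ is optimal for the remainder, and that the mean squared error obeys a different law. Third, we determine the cost to the remainder of not knowing $\alpha$ and $\beta$ (Section \ref{sec:adapt}). All proofs are in the supplementary material.

\section{Efficiency beyond the First Order}\label{sec:lower}

We measure the distance of an estimator $\hat\mu$ from efficiency by its \emph{remainder} and its \emph{excess risk},
\[
\cR_n(\hat\mu,P)=n\,\E(\hat\mu-\mo)^2,\qquad \cE_n(\hat\mu,P)=n\,\E(\hat\mu-\mu)^2-\Vo .
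\]
The Cauchy--Schwarz inequality gives only $\cE_n\le \cR_n+2(\Vo\cR_n)^{1/2}$, so a sharp bound on $\cR_n$ does not yield one on $\cE_n$. Note also that $\cE_n$ can be negative at a particular $P$.

For $s>0$ and $k=\lceil s\rceil-1$, let $\|g\|_{C^s}$ be the largest supremum norm of a derivative of $g$ of order at most $k$, plus the largest $(s-k)$-H\"older constant of a derivative of order $k$. Fix $M\ge4$.

\begin{assumption}\label{ass:1} The following conditions hold.
\begin{enumerate}
\item $X$ has a density on $[0,1]^d$ with values in $[1/M,M]$.
\item $1/M\le\pi\le1-1/M$ and $\|\pi\|_{C^\alpha}\le M$.
\item $\|m_t\|_{C^\beta}\le M$ for $t=0,1$, and $\E\varepsilon^2\le M$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:2}
$\sigma_t^2\ge1/M$ and $\|\sigma_t^2\|_{C^\beta}\le M$ for $t=0,1$.
\end{assumption}

Let $\cP=\cP(\alpha,\beta)$ be the set of laws satisfying Assumption \ref{ass:1}, and let $\cP_\sigma$ be the subset that also satisfies Assumption \ref{ass:2}. The second assumption is used only for the excess risk. For suitable $M$ it covers homoscedastic errors, and binary outcomes whose means stay away from $0$ and $1$. Define
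\[
\gamma_R=\min\{2\alpha+d,\ 2\beta+d,\ \alpha+\beta+d/2\},\qquad
\gamma_E=\operatorname{median}\{2\beta,\ 2\beta+d,\ \alpha+\beta+d/2\}.
\]
Both exceed $d$ when $\alpha+\beta>d/2$.

\begin{theorem}[Second-Order Lower Bounds]\label{thm:lower}
Let $\alpha,\beta>0$ and $\alpha+\beta>d/2$. There is $c>0$ such that, for all large $n$ and every estimator $\hat\mu$,
\[
\sup_{P\in\cP_\sigma}\cR_n(\hat\mu,P)\ge c\,n^{d/\gamma_R-1},\qquad
\sup_{P\in\cP_\sigma}\cE_n(\hat\mu,P)\ge c\,n^{d/\gamma_E-1}.
\]
Both bounds remain true if $X$ is known to be uniform, $\varepsilon$ to be standard normal and independent of $(X,T)$, and $L$ to be constant.
\end{theorem}

Table \ref{tab} displays the rates, which the next section shows to be attained. By the last sentence of the theorem, neither knowledge of the covariate density nor extra smoothness of the treatment effect improves them.

\begin{table}[h]
\centering
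\caption{Minimax orders of the remainder and the excess risk when $\alpha+\beta>d/2$.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
 & $\alpha\ge\beta+d/2$ & $|\alpha-\beta|\le d/2$ & $\beta\ge\alpha+d/2$\\
\midrule
$\cR_n$ & $n^{-\frac{2\beta}{2\beta+d}}$ & $n^{-\frac{2\alpha+2\beta-d}{2\alpha+2\beta+d}}$ & $n^{-\frac{2\alpha}{2\alpha+d}}$\\[6pt]
$\cE_n$ & $n^{-\frac{2\beta}{2\beta+d}}$ & $n^{-\frac{2\alpha+2\beta-d}{2\alpha+2\beta+d}}$ & $n^{-\frac{2\beta-d}{2\beta}}$\\
\bottomrule
\end{tabular}
\end{table}

In the first column, the cost is that of estimating the outcome regression. Inside the second regime, the cost comes from confounding that is too weak to detect, and it exceeds the squared estimation error of either nuisance function. In the third column the two criteria separate. To reproduce $\mo$ one must estimate the rough function $\pi$, but a small mean squared error does not require this. Smoothed weights have a smaller variance than the true weights, and the saving pays for the bias. The excess risk then does not depend on $\alpha$.

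\section{The Jackknifed CBPS Methodology}\label{sec:method}

Divide $[0,1]^d$ into $\kappa=h^{-d}$ cubes $Q_j$ with side $h$ and lower corners $x_j$, and put $\nu=\kappa/n$. Fix an integer $q\ge\alpha\vee\beta$. For $r=0,1,\dots$, let $\cS_r$ be the space of functions that are polynomials of degree at most $rq$ on each cube. Let $B$ be an orthonormal basis of these polynomials on the unit cube, and set $B_j(x)=B((x-x_j)/h)1\{x\in Q_j\}$.

For $I\subset\{1,\dots,n\}$ let $\PP_I$ denote the average over $I$, and let $\PP_n$ be the average over the full sample. For each arm $t$ define
\begin{equation}\label{eq:base}
\hat\Sigma_j=\kappa\,\PP_I(A_tB_jB_j^\top),\qquad
\hat w_t^{I,r}(x)=B_j(x)^\top\hat\Sigma_j^{-1}\,\kappa\,\PP_IB_j\quad(x\in Q_j).
\end{equation}
We set $\hat w_t^{I,r}=0$ on $Q_j$ if $\lambda_{\min}(\hat\Sigma_j)<1/n$. When this happens in no cube,
\begin{equation}\label{eq:balance}
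\PP_I(A_t\hat w_t^{I,r}g)=\PP_Ig\qquad\text{for all }g\in\cS_r .
\end{equation}
These are the least squares calibration weights (Deville and S\"arndal, 1992), which also underlie series imputation (Imbens, Newey and Ridder, 2005; Han and Ding, 2026). We combine them in two ways, each of which preserves balance.

First, the weights \eqref{eq:base} carry a bias that expands in powers of $1/|I|$. We cancel its leading terms with the generalized jackknife (Schucany, Gray and Owen, 1971; Jiao and Han, 2020). Fix $J\ge1$, and for $l=1,\dots,J$ put
\[
n_l=\lfloor n/l\rfloor,\qquad c_l=\prod_{l'\ne l}\frac{n_l}{n_l-n_{l'}}.
\]
The $c_l$ are bounded for large $n$, and Lagrange interpolation gives
\begin{equation}\label{eq:rich}
\sum_lc_l=1,\qquad \sum_lc_ln_l^{-k}=0\quad(1\le k<J).
\end{equation}
Let $\mathcal I_l$ be the list of the $n$ cyclic intervals of length $n_l$ in $\{1,\dots,n\}$, counted with multiplicity. Each unit lies in exactly $n_l$ of them.

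Second, we mix the degrees $r=1,\dots,\bar r$ with coefficients $\theta_r\propto\eta^{\bar r-r}$ that sum to one, where $\eta=h^{\beta\wedge1}$. The small admixture of lower degrees secures the variance saving under heteroscedasticity, without any estimate of $\sigma_t^2$. The \emph{jackknifed CBPS} weights and estimator are
\begin{equation}\label{eq:est}
\tilde w_i=\sum_{r=1}^{\bar r}\theta_r\sum_{l=1}^J\frac{c_l}{n_l}\sum_{I\in\mathcal I_l:\,i\in I}\hat w_{T_i}^{I,r}(X_i),\qquad
\tilde\mu=\frac1n\sum_{i=1}^nS_i\tilde w_iY_i .
\end{equation}
This is the IPTW estimator with $\hat\pi_i=1/\tilde w_i$ for treated units and $\hat\pi_i=1-1/\tilde w_i$ for controls. The weights do not depend on the outcomes.

\subsection{Theoretical Properties}

\begin{theorem}[Second-Order Upper Bounds]\label{thm:upper}
Fix $\delta>0$ and integers $J,\bar r\ge1$. There is a constant $C$ such that the following hold for all large $n$ and all $n^\delta\le\kappa\le n^{1-\delta}$.
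\begin{enumerate}
\item For $P\in\cP$, with probability at least $1-C/n$, all $\hat\pi_i$ lie in $(0,1)$ and \eqref{eq:ocbps} holds with $\mathbf h_1=\mathbf h_2$ a basis of $\cS_1$.
\item For $P\in\cP$,
\[
\cR_n(\tilde\mu,P)\le C\big\{\nu+h^{2\beta}+h^{2\alpha}(nh^{2\beta}+1)+nh^{2\beta}\nu^{2J}\big\}.
\]
\item If $\bar r\ge2\beta$, then for $P\in\cP_\sigma$,
\[
\cE_n(\tilde\mu,P)\le C\big\{\nu+h^{2\beta}+h^{2\alpha}(Cnh^{2\beta}-1)_++nh^{2\beta}\nu^{2J}\big\}.
\]
\end{enumerate}
\end{theorem}

The change from $+1$ in part 2 to $-1$ in part 3 is the variance saving. Optimizing over $h$ and applying Theorem \ref{thm:lower} gives our main result.

\begin{corollary}[Exact Second-Order Rates]\label{cor:main}
Let $\alpha,\beta>0$ and $\alpha+\beta>d/2$. Then
\[
\inf_{\hat\mu}\sup_{P\in\cP}\cR_n(\hat\mu,P)\asymp n^{d/\gamma_R-1},\qquad
\inf_{\hat\mu}\sup_{P\in\cP_\sigma}\cE_n(\hat\mu,P)\asymp n^{d/\gamma_E-1}.
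\]
With $\gamma=\gamma_R$ and $\gamma=\gamma_E$ respectively, these rates are attained by $\tilde\mu$ with $J\ge\gamma/(\gamma-d)$, $\bar r\ge2\beta$ and $h^{-1}=\lceil C_0n^{1/\gamma}\rceil$, where $C_0$ is a large constant.
\end{corollary}

In particular, with $\gamma=\gamma_R$ we have $\sqrt n(\tilde\mu-\mu)\to N(0,\Vo)$ in distribution at every $P\in\cP$. If $\alpha=\beta=s>d/4$, both rates equal $n^{-(4s-d)/(4s+d)}$. At $s=3d/4$, where the theorem of Fan et al.\ ceases to apply, the mean squared error is therefore still at most $\Vo/n+O(n^{-3/2})$.

\begin{remark}[Implementation]
If $\beta\ge d/2$, then $nh^{2\beta}\nu^2\le\nu$, so one may take $J=1$ and omit the jackknife. One may take $\bar r=1$ for the remainder. The proof shows that $\bar r=1$ also suffices for the excess risk if each $\sigma_t^2$ is constant. With $J=\bar r=1$, $\tilde\mu$ is the ordinary calibration estimator.
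\end{remark}

\subsection{Comparison with Related Estimators}

Fan et al.\ solve \eqref{eq:ocbps} within a sieve model for a link transform of $\pi$, and assume that the Jacobian of these equations has singular values bounded away from zero. We fit the arms separately because that assumption is restrictive. Suppose that $\mathbf c^\top\mathbf h_2\equiv1$ and that $\mathbf a^\top\mathbf h_1$ approximates $\pi-1$. Under their bounds on the Gram matrices, $|\mathbf c|$ is bounded away from zero. The combination $(\mathbf a,\mathbf c)$ of the equations balances the function $\mathbf a^\top\mathbf h_1+1-\pi$, and its expected gradient is at most a constant times the $L_2$ norm of this function, which tends to zero. The matrices $\E\hat\Sigma_j$ in \eqref{eq:base} are well conditioned under Assumption \ref{ass:1} alone.

Apart from its last term, the bound in part 2 of Theorem \ref{thm:upper} is of the order of the square of \eqref{eq:NR}. For the ATE, Newey and Robins (2018) attain \eqref{eq:NR} in probability by double cross-fitting when $\alpha,\beta\le1$ or when $(\kappa\log\kappa/n)\kappa^{1/2-\beta/d}\to0$. They also explain how the corrections of Liu et al.\ (2017) reduce the remaining bias. Part 2 gives the rate in mean square, over the whole range, for a balancing estimator. The main additions are its optimality and the theory for $\cE_n$. Jackknife correction of series estimators is also studied by Cattaneo, Jansson and Ma (2019).

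Second-order minimax theory has been developed for partially linear and shift models by Golubev and H\"ardle (2000) and Dalalyan, Golubev and Tsybakov (2006). For a known propensity score, Mou, Wainwright and Bartlett (2022) bound the excess risk by the error of an outcome regression, which corresponds to the first column of Table \ref{tab}. The other two columns arise because $\pi$ is unknown. Trading the variance of weights against worst-case imbalance is the principle of minimax linear estimation (Armstrong and Koles\'ar, 2021; Hirshberg and Wager, 2021). The third column shows when that trade-off determines the best excess risk of any estimator, linear or not.

\section{Adaptive Jackknifed CBPS Methodology}\label{sec:adapt}

The choice of $h$ in Corollary \ref{cor:main} depends on $(\alpha,\beta)$. We now suppose only that this pair lies in a known compact subset $\mathcal A$ of $\{\alpha,\beta>0,\ \alpha+\beta>d/2\}$. Let $\cP_e(\alpha,\beta)$ be the set of laws in $\cP(\alpha,\beta)$ with $\E(e^{|\varepsilon|/M}\mid X,T)\le M$.

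Choose $q$ and $\delta>0$ so that, throughout $\mathcal A$, we have $q\ge\alpha\vee\beta$ and both $d/\{2(\alpha\wedge\beta)+d\}$ and $d/(\alpha+\beta+d/2)$ lie in $[2\delta,1-2\delta]$. Take $J\ge1/\delta$ and $\bar r=1$. Let $k_0,\dots,k_1$ be the integers $k$ for which $\kappa_k=2^{kd}$ lies in $[n^\delta,n^{1-\delta}]$, and let $\tilde\mu_k$ be \eqref{eq:est} with $h=2^{-k}$. Let $\hat F_k=(\hat w_0,\hat w_1,\hat m_0,\hat m_1)$ collect the full-sample weight functions \eqref{eq:base} at this resolution and the least squares fits of $Y$ on $\cS_1$ in each arm. Like the weights, a fit is set to zero on a cube where $\lambda_{\min}(\hat\Sigma_j)<1/n$. With $Z_k=\tilde\mu_{k+1}-\tilde\mu_k$, define
\begin{equation}\label{eq:adapt}
\tilde\mu^{\rm ad}=\tilde\mu_{k_0}+\sum_{k=k_0}^{k_1-1}Z_k\,
1\Big\{|Z_k|>C_1\frac{\sqrt{\kappa_k\log n}}{n}\ \text{ or }\ \|\hat F_{k+1}-\hat F_k\|_{L_2(dx)}>C_1\sqrt{\frac{\kappa_k}{n}}\Big\}.
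\end{equation}
A refinement is kept if it visibly changes either the estimate or the nuisance fits. Thresholding by levels is familiar for quadratic functionals (Cai and Low, 2006). The second test in \eqref{eq:adapt} prevents a logarithmic loss in the two outer regimes. Put
\[
\ell_n=n^{-\frac{2\alpha+2\beta-d}{2\alpha+2\beta+d}}\,(\log n)^{\frac{2\alpha+2\beta}{2\alpha+2\beta+d}}.
\]

\begin{theorem}[Adaptation]\label{thm:adapt}
If $C_1$ is large enough, depending only on $(M,d,q,\delta,J)$, then for all large $n$ and all $(\alpha,\beta)\in\mathcal A$,
\[
\sup_{P\in\cP_e(\alpha,\beta)}\cR_n(\tilde\mu^{\rm ad},P)\le C\big(n^{-\frac{2\alpha}{2\alpha+d}}+n^{-\frac{2\beta}{2\beta+d}}+\ell_n\big).
\]
\end{theorem}

For $|\alpha-\beta|>d/2$ this is the minimax rate, so adaptation costs only a constant factor. For $|\alpha-\beta|<d/2$ the term $\ell_n$ dominates, and the next theorem shows that its power of $\log n$ is necessary.

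\begin{theorem}[Price of Adaptation]\label{thm:price}
Let $\alpha+\beta>d/2$ and $|\alpha-\beta|<d/2$. Obtain $(\alpha',\beta')$ by strictly increasing $\beta$ if $\alpha\le\beta$, and by strictly increasing $\alpha$ otherwise. For each $\epsilon_0>0$ there is $c>0$ such that, for all large $n$ and every estimator $\hat\mu$,
\[
\sup_{P\in\cP_e(\alpha',\beta')}\cR_n(\hat\mu,P)\le n^{-\epsilon_0}\ell_n
\quad\Longrightarrow\quad
\sup_{P\in\cP_e(\alpha,\beta)}\cR_n(\hat\mu,P)\ge c\,\ell_n .
\]
\end{theorem}

The exponent $\gamma_R$ is strictly larger at $(\alpha',\beta')$ than at $(\alpha,\beta)$. Hence the premise holds, for small $\epsilon_0$, for any estimator that is within a power of $\log n$ of optimal on the smoother class. Logarithmic prices are known for the leading term of the risk when root-$n$ estimation is impossible (Efromovich and Low, 1996; Liu et al., 2021). Theorem \ref{thm:price} shows that a price persists in the efficient range, where it moves to the remainder.

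\section{Conclusion}

We have found the minimax rates at which an ATE estimator can approach the efficient linear expansion and the efficiency bound, for all $\alpha+\beta>d/2$. Covariate balancing weights attain both. The best number of balancing functions is of order $n^{d/\gamma_R}$ or $n^{d/\gamma_E}$, according to the criterion.

Several questions remain. We have not identified the constants, or the excess risk when the conditional variances are rough. Our adaptive results concern only the remainder, and they do not decide whether a logarithm is needed on the two lines $|\alpha-\beta|=d/2$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Armstrong, T. B. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24.

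Cai, T. T. and Low, M. G. (2006). Optimal adaptive estimation of a quadratic functional. \emph{Ann. Statist.} 34.

Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. \emph{Rev. Econ. Stud.} 86.

Chan, K. C. G., Yam, S. C. P. and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. \emph{J. R. Stat. Soc. B} 78.

Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. \emph{Ann. Statist.} 34.

Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. \emph{J. Multivariate Anal.} 50.

Efromovich, S. and Low, M. (1996). On optimal adaptive estimation of a quadratic functional. \emph{Ann. Statist.} 24.

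Fan, J., Imai, K., Lee, I., Liu, H., Ning, Y. and Yang, X. (2021). Optimal covariate balancing conditions in propensity score estimation. arXiv:2108.01255.

Golubev, G. and H\"ardle, W. (2000). Second order minimax estimation in partial linear models. \emph{Math. Methods Statist.} 9.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66.

Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. \emph{Econometrica} 71.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49.

Imai, K. and Ratkovic, M. (2014). Covariate balancing propensity score. \emph{J. R. Stat. Soc. B} 76.

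Imbens, G. W., Newey, W. K. and Ridder, G. (2005). Mean-square-error calculations for average treatment effects. Working paper.

Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Trans. Inform. Theory} 66.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, L., Mukherjee, R., Robins, J. M. and Tchetgen Tchetgen, E. (2021). Adaptive estimation of nonparametric functionals. \emph{J. Mach. Learn. Res.} 22.

Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

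Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.

\endgroup

\newpage
\appendix
\section*{Supplementary Material}

\section{Preliminaries}

Throughout, $n$ is large. Constants $c,C$ do not depend on $n$, $\kappa$, the cube or $P$. We write $\|\cdot\|_p$ for the $L_p$ norm of a random variable, and $|\cdot|$ for the Euclidean or Frobenius norm.

For a sample $I$ of size $N$, put $\GG g=\kappa(\PP_Ig-\E g)$. In the \emph{Poisson version}, the sample size is Poisson with mean $N$, and $\PP_I$ is still the sum divided by $N$.

\begin{lemma}\label{lem:mom}
Let $p\ge2$. Let $g_1,\dots,g_p$ be functions of $O$ that vanish unless $X\in Q_j$ and satisfy $\E(|g_a|^p\mid X)\le G_a^p$. Then
\[
\E\prod_{a=1}^p\GG g_a=\sum_{p/2\le k<p}b_k(\kappa/N)^k,\qquad |b_k|\le C_p\prod_aG_a,
\]
where the $b_k$ do not depend on $N$. The same holds, with other $b_k$, in the Poisson version. In particular, $\|\GG g_1\|_p\le C_pG_1\sqrt\nu$ if $p$ is even, $N\ge cn$ and $\kappa\le n$.
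\end{lemma}

\begin{proof}
The moment is a sum, over partitions of $\{1,\dots,p\}$ without singletons, of products of joint cumulants. A block $\mathcal K$ contributes $\kappa^{|\mathcal K|}N^{1-|\mathcal K|}$ times the joint cumulant of $(g_a)_{a\in\mathcal K}$. In the Poisson version, that cumulant is replaced by $\E\prod_{a\in\mathcal K}g_a$. Both are bounded in absolute value by $C_p\kappa^{-1}\prod_{a\in\mathcal K}G_a$, by H\"older's inequality and $\PP(X\in Q_j)\le M/\kappa$. A partition with $b$ blocks thus contributes a multiple of $(\kappa/N)^{p-b}$, and $1\le b\le p/2$.
\end{proof}

Let $\langle f,g\rangle_t=\E\{A_tf(X)g(X)\}$, with norm $\|\cdot\|_{(t)}$, and let $\Pi_t^r$ be the orthogonal projection onto $\cS_r$.

\begin{lemma}\label{lem:proj}
The eigenvalues of $\Sigma_j=\kappa\,\E(A_tB_jB_j^\top)$ lie in $[M^{-2},M]$, and $\|\Pi_t^rg\|_\infty\le C\|g\|_\infty$. For $r\ge1$,
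\[
\|w_t-\Pi_t^rw_t\|_\infty\le Ch^\alpha,\qquad \|m_t-\Pi_t^rm_t\|_\infty\le Ch^\beta .
\]
\end{lemma}

\begin{proof}
The product of $\pi_t$ and the density of $X$ lies in $[M^{-2},M]$, which gives the first claim. The second follows from $\Pi_t^rg=B_j^\top\Sigma_j^{-1}\kappa\,\E(A_tgB_j)$ on $Q_j$. Apply it to the difference between $w_t$ or $m_t$ and its piecewise Taylor polynomial, noting that $\|w_t\|_{C^\alpha}\le C$.
\end{proof}

\section{Proof of Results in Section \ref{sec:lower}}\label{app:lower}

\subsection{A Gaussian submodel}

Fix an infinitely differentiable $\psi$ with compact support in $(0,1)^d$, with $0\le\psi\le1$ and $v_0=\int\psi^2>0$. Let $\kappa\le n$ and $\psi_j(x)=\psi((x-x_j)/h)$. For sign vectors $\lambda,\lambda'\in\{\pm1\}^\kappa$, put $g=\sum_j\lambda_j\psi_j$ and $g'=\sum_j\lambda_j'\psi_j$. Let $X$ be uniform and
\[
\E(S\mid X)=a\,g(X),\qquad Y=b\,g'(X)+\tau S/2+\varepsilon,
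\]
where $\varepsilon\sim N(0,1)$ is independent of $(X,S)$. We have $\|g\|_{C^s}\le C_sh^{-s}$. Hence there is $c_0\in(0,1/2]$ such that this law lies in $\cP_\sigma\cap\cP_e$ whenever
\begin{equation}\label{eq:amp}
0\le a\le c_0h^\alpha,\qquad 0\le b\le c_0h^\beta,\qquad|\tau|\le1 .
\end{equation}
Here $\mu=\tau$ and $\Vo=4\,\E(1-a^2g^2)^{-1}\le4+6a^2$. Define
\[
W=\frac1{\sqrt n}\sum_iS_iY_i,\qquad D=\frac b{\sqrt n}\sum_iS_ig'(X_i),\qquad G=\frac{\sqrt n}2\hat\mu-W .
\]
Since $w_T=2/(1+aSg)$ and $W-D=\sqrt n\tau/2+n^{-1/2}\sum_iS_i\varepsilon_i$, we have
\begin{equation}\label{eq:GD}
\frac{\sqrt n}2(\hat\mu-\mo)=G+D+\xi,\qquad \E\xi^2\le4a^2 .
\end{equation}

\begin{lemma}\label{lem:red}
Put any prior on $(\lambda,\lambda')$, and let $\cB=\E\Var(D\mid O_1,\dots,O_n)$, computed at $\tau=0$. For every estimator, the suprema of both $\cR_n$ and $\cE_n$ over the signs and $|\tau|\le1$ are at least
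\[
2\cB-16a^2-C(\log n)^2/n .
\]
\end{lemma}

\begin{proof}
For $\cR_n$, use \eqref{eq:GD} at $\tau=0$, the inequality $(x+y)^2\ge x^2/2-y^2$, and the fact that $G$ is a function of the data.

For $\cE_n$ we may assume $|\hat\mu|\le1$, because truncation does not increase the risk when $|\tau|\le1$. Let $\tau\sim N(0,(\log n)^{-2})$, independently of the signs, and put $\rho=n/\{n+4(\log n)^2\}$. Given the data and the signs, $\sqrt n\tau/2$ has law $N(\rho(W-D),\rho)$. The Bayes risk therefore satisfies
\[
n\,\E(\hat\mu-\tau)^2=4\rho+4\,\E\big(\sqrt n\hat\mu/2-\rho W+\rho D\big)^2\ge4\rho+4\rho^2\cB .
\]
For the inequality, note that $\hat\mu$ and $W$ are functions of $\tau$ and the shifted data $(X_i,S_i,Y_i-\tau S_i/2)$. The shifted data and $D$ are jointly independent of $\tau$, and have the same joint law as at $\tau=0$. The event $|\tau|>1$ contributes at most $n\,\E[(1+|\tau|)^2;|\tau|>1]=o(1/n)$. Subtracting $4+6a^2$ completes the proof.
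\end{proof}

We next record how much a cube reveals about its signs. Let $F_j=\sum_i\psi_j(X_i)^2$, so that
\begin{equation}\label{eq:F}
\E F_j=v_0/\nu,\qquad \E F_j^2\le2/\nu^2 .
\end{equation}
Condition on the covariates, and take $\tau=0$. Let $p_\pm$ be the density of the $S_i$ in $Q_j$ when $\lambda_j=\pm1$, and let $q_\pm$ be the density of the $Y_i$ in $Q_j$ when $\lambda_j'=\pm1$. Write
\[
p_\pm=\bar p\,(1\pm\hat\lambda_j),\qquad q_\pm=\bar q\,(1\pm\hat\lambda_j'),
\]
where $\bar p$ and $\bar q$ are the averages of the two densities. The squared Hellinger distance $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ is subadditive over products, and
\[
\int\hat\lambda_j^2\,\bar p=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le H^2(p_+,p_-).
\]
Moreover, $H^2\le2x^2$ for two sign variables with means $\pm x$, and $H^2\le x^2$ for the laws $N(\pm x,1)$. Hence
\begin{equation}\label{eq:post}
\int\hat\lambda_j^2\,\bar p\le2a^2F_j,\qquad \int(\hat\lambda_j')^2\,\bar q\le b^2F_j .
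\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Step 1: both criteria are at least $cn^{-2\beta/(2\beta+d)}$.}
Take $a=0$, $h^{-1}=\lceil n^{1/(2\beta+d)}\rceil$, $b=ch^\beta$, and $\lambda'$ uniform. At $\tau=0$ the $\lambda_j'$ are independent given the data, with means $\hat\lambda_j'$, and the $S_i$ are independent of everything else. By \eqref{eq:F} and \eqref{eq:post},
\[
\cB=\frac{b^2}n\sum_j\E\big[F_j\{1-(\hat\lambda_j')^2\}\big]\ge b^2(v_0-2b^2/\nu).
\]
Since $h^{2\beta}\le\nu$, this is at least $v_0b^2/2$ for small $c$. Now apply Lemma \ref{lem:red}.

\medskip\noindent
\emph{Step 2: the remainder is at least $cn^{-2\alpha/(2\alpha+d)}$.}
Take $b=\tau=0$, $h^{-1}=\lceil n^{1/(2\alpha+d)}\rceil$, $a=ch^\alpha$, and $\lambda$ uniform. Then
\[
\frac{\sqrt n}2\mo=\frac1{\sqrt n}\sum_i\frac{S_iY_i}{1-a^2g(X_i)^2}
-\frac a{\sqrt n}\sum_j\lambda_j\sum_i\frac{\psi_j(X_i)Y_i}{1-a^2\psi_j(X_i)^2}.
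\]
The first sum is a function of the data, because $g^2$ does not depend on $\lambda$. The $Y_i$ are standard normal and independent of everything else. The Bayes value of $\cR_n$ is at least $n$ times the expected posterior variance of $\mo$, and hence at least
\[
\frac{4a^2}n\sum_j\E\{F_j(1-\hat\lambda_j^2)\}\ge4a^2(v_0-4a^2/\nu)\ge v_0a^2
\]
for small $c$.

\medskip\noindent
\emph{Step 3: if $\alpha<\beta+d/2$, both criteria are at least $cn^{d/\gamma_E-1}$.}
In this case $\gamma:=\gamma_E=\max\{2\beta,\alpha+\beta+d/2\}<2\beta+d$. Set
\[
h^{-1}=\lfloor c'n^{1/\gamma}\rfloor,\qquad b=c_0h^\beta,\qquad a=c''\sqrt\kappa/(nb).
\]
Since $\gamma\ge2\beta$, we can fix $c'$ so small that $nb^2\ge320/v_0^2$. Since $\gamma\ge\alpha+\beta+d/2$, we can then fix $c''\le1/6$ so small that \eqref{eq:amp} holds. Since $\gamma<2\beta+d$, we have $na^2\to\infty$.

As in Robins et al.\ (2009), we couple the two perturbations. Let $\lambda$ be uniform and $\lambda'=\omega\lambda$, where $\omega$ is an independent uniform sign. Given the covariates and $\omega$, the cubes are independent. At $\tau=0$ the data in $Q_j$ have density
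\begin{equation}\label{eq:mix}
\tfrac12(p_+q_\omega+p_-q_{-\omega})=\bar p\,\bar q\,(1+\omega\hat\lambda_j\hat\lambda_j').
\end{equation}
By \eqref{eq:post}, the squared Hellinger distance between the cases $\omega=\pm1$ is at most
\[
2\int\hat\lambda_j^2\,\bar p\int(\hat\lambda_j')^2\,\bar q\le4a^2b^2F_j^2 .
\]
Summing over cubes and averaging over the covariates gives $H^2\le8n^2a^2b^2/\kappa\le1/4$ for the whole sample. The total variation distance is thus at most $1/2$. Consequently every statistic $\hat D$ has $\PP(\omega\hat D\le0)\ge1/4$.

Given the signs, $\omega D$ has mean $\vartheta=v_0\sqrt n\,ab$ and variance at most $b^2$. Hence $\PP(\omega D<\vartheta/2)\le4/(v_0^2na^2)\to0$. It follows that $|\hat D-D|\ge\vartheta/2$ with probability at least $1/5$, so $\cB\ge\vartheta^2/20$. By the choice of $c'$,
\[
2\cB-16a^2\ge a^2\big(v_0^2nb^2/10-16\big)\ge v_0^2na^2b^2/20\asymp\kappa/n .
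\]
Lemma \ref{lem:red} gives the claim.

\medskip
Steps 1 and 3 prove the bound for $\cE_n$. Steps 1, 3 and 2 prove the bound for $\cR_n$ in the three columns of Table \ref{tab}, in that order. \qed

\section{Proof of Results in Section \ref{sec:method}}

\subsection{Expansion on one subsample}

Fix an arm $t$, an index $r\ge1$, and a set $I$ of size $N\ge n/(2J)$. We drop $t$ and $r$ from the notation. Put
\[
\bar w=\Pi w,\qquad \bar m=\Pi m,\qquad e=w-\bar w,\qquad z=m-\bar m,
\]
\[
U_j=\kappa\,\PP_I\{(1-A\bar w)B_j\},\qquad V_j=\kappa\,\PP_I\{A(Y-\bar m)B_j\}=V_j'+V_j'',
\]
where $V_j'=\kappa\,\PP_I(AzB_j)$ and $V_j''=\kappa\,\PP_I(A\varepsilon B_j)$. The vectors $U_j$ and $V_j'$ are centered, because $e$ and $z$ are orthogonal to $\cS_r$. The vector $V_j''$ is centered given the design $(X_i,T_i)_{i\le n}$. By Lemmas \ref{lem:mom} and \ref{lem:proj}, for every $p$,
\begin{equation}\label{eq:UV}
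\|U_j\|_p+\|\hat\Sigma_j-\Sigma_j\|_p\le C_p\sqrt\nu,\qquad \|V_j'\|_p\le C_ph^\beta\sqrt\nu .
\end{equation}

Let $c_*=1/(2M^2)$. For a symmetric matrix $H$, let $\Gamma(H)$ be the inverse of the matrix obtained by raising all eigenvalues below $c_*$ to $c_*$. That operation is the projection onto a closed convex set, so $\Gamma$ is bounded and Lipschitz. Define
\[
R_I=\frac1\kappa\sum_jU_j^\top\Gamma(\hat\Sigma_j)V_j .
\]
If $\lambda_{\min}(\hat\Sigma_j)\ge c_*$ for all $j$, then $\hat w^I-\bar w=B_j^\top\hat\Sigma_j^{-1}U_j$ on $Q_j$. Applying \eqref{eq:balance} to $\bar m$ then gives
\begin{equation}\label{eq:ident}
\PP_I(A\hat w^IY)=\PP_I\{\bar m+A\bar w(Y-\bar m)\}+R_I .
\end{equation}

\begin{lemma}\label{lem:bias}
There are numbers $b_k$, not depending on $N$, such that
\[
\E R_I=\sum_{k=1}^{J-1}b_kN^{-k}+O(h^\beta\nu^J).
\]
The same holds, with other $b_k$, in the Poisson version.
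\end{lemma}

\begin{proof}
Conditioning on the design, we may replace $V_j$ by $V_j'$. For every symmetric $H$,
\[
\Gamma(\Sigma_j+H)=\sum_{k=0}^{2J-3}(-\Sigma_j^{-1}H)^k\Sigma_j^{-1}+O(|H|^{2J-2}),
\]
where the sum is empty if $J=1$. For $|H|\le c_*$ this is the Neumann series. For $|H|>c_*$, the left side and each summand are of the order of the error term. Take $H=\hat\Sigma_j-\Sigma_j$. By \eqref{eq:UV} and H\"older's inequality, the error term contributes $O(h^\beta\nu^J)$ to $\E R_I$.

Each other term is a bounded, nonrandom linear combination of products of at least two factors $\GG g_a$. The functions $g_a$ are bounded, and one of them is $O(h^\beta)$. By Lemma \ref{lem:mom}, its expectation is a polynomial in $\kappa/N$ with no constant term. The coefficients are $O(h^\beta)$ and do not depend on $N$. Move the powers of order $J$ and higher to the error, and average over $j$.
\end{proof}

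\begin{lemma}\label{lem:var}
$\Var R_I\le C\nu/n$, and $\Var\{\E(R_I\mid O_i)\}\le C\nu^2/n^2$ for every $i$.
\end{lemma}

\begin{proof}
Fix $i\in I$. A superscript $-$ means that observation $i$ is deleted from the sums, with the normalization unchanged. Such quantities are independent of $O_i$. Let
\[
\Omega_j=|\hat\Sigma_j^--\Sigma_j|+|U_j^-|+\nu .
\]
Deleting an observation changes $\hat\Sigma_j$ and $U_j$ by $O(\nu)$. Hence \eqref{eq:UV} gives $\|\Omega_j\|_p\le C_p\sqrt\nu$, and this also holds conditionally on any one observation. With $s_j^2=\kappa\,\E(\varepsilon^2;X\in Q_j)$, we claim that
\begin{equation}\label{eq:OV}
\E\big(\Omega_j^{2p}|V_j^-|^2\big)\le C\nu^{p+1}(1+s_j^2),\qquad p=0,1.
\end{equation}
For the part of $V_j^-$ coming from $V_j'$, use the Cauchy--Schwarz inequality. For the part coming from $V_j''$, the cross terms vanish because $\Omega_j$ depends only on the design. The diagonal terms sum to at most
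\[
C\nu^2\sum_{k\in I\setminus\{i\}}\E(\Omega_j^{2p}\varepsilon_k^2;X_k\in Q_j)\le C\nu^{p+1}s_j^2,
\]
as we see by conditioning on $O_k$. This proves \eqref{eq:OV}.

Now let $Q_j$ be the cube containing $X_i$. Let $u$ and $v$ be the values of $(1-A\bar w)B_j$ and $A(Y-\bar m)B_j$ at $O_i$, so that $|u|\le C$ and $\E|v|^2\le C$. Only this cube is affected by the deletion. With $\Gamma=\Gamma(\hat\Sigma_j)$ and $\Gamma^-=\Gamma(\hat\Sigma_j^-)$,
\[
N(R_I-R_I^-)=u^\top\Gamma^-V_j^-+v^\top\Gamma^-U_j^-+\frac\kappa Nu^\top\Gamma^-v+\frac N\kappa U_j^\top(\Gamma-\Gamma^-)V_j .
\]
We have $|\Gamma-\Gamma^-|\le C\kappa/N$ and $|\Gamma^--\Sigma_j^{-1}|\le C\Omega_j$. The right side therefore equals $\zeta_1+\zeta_2$, where
\[
\zeta_1=u^\top\Sigma_j^{-1}V_j^-+v^\top\Sigma_j^{-1}U_j^-,\qquad
|\zeta_2|\le C\Omega_j|V_j^-|+C(\Omega_j^2+\nu)|v| .
\]
Condition on $O_i$, and use \eqref{eq:OV}, $\PP(X_i\in Q_j)\le M/\kappa$ and $\sum_js_j^2\le M\kappa$. This gives
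\[
\E(\zeta_1\mid O_i)=0,\qquad \E\zeta_1^2\le C\nu,\qquad \E\zeta_2^2\le C\nu^2 .
\]
The Efron--Stein inequality bounds $\Var R_I$ by $\sum_{i\in I}\E(R_I-R_I^-)^2\le C\nu/n$. The second claim follows from $\E(R_I\mid O_i)=\E R_I^-+N^{-1}\E(\zeta_2\mid O_i)$. It is trivial for $i\notin I$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\emph{Step 1: balance and positivity.}
Let $\cG$ be the event that $|\hat\Sigma_j-\Sigma_j|+|U_j|\le\nu^{1/4}$ for all cubes, arms, degrees and intervals used in \eqref{eq:est}. There are $O(n^2)$ such conditions, and $\nu\le n^{-\delta}$. One observation changes each quantity by $O(\nu)$. Thus \eqref{eq:UV} and Markov's inequality give
\begin{equation}\label{eq:good}
\PP(\cG^c\mid O_i)\le C_pn^{-p}\qquad\text{for all $i$ and $p$}.
\end{equation}
On $\cG$, all eigenvalues of the $\hat\Sigma_j$ are at least $c_*$, so \eqref{eq:balance} and \eqref{eq:ident} hold. Since $n^{-1}\sum_{I\in\mathcal I_l}\PP_I=\PP_n$ and $\sum_lc_l=\sum_r\theta_r=1$, we obtain
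\[
\frac1n\sum_{i:\,T_i=t}\tilde w_ig(X_i)=\PP_ng\qquad(g\in\cS_1,\ t=0,1).
\]
This is \eqref{eq:ocbps}. Also $|\tilde w_i-w_{T_i}(X_i)|\le C(\nu^{1/4}+h^\alpha)$ on $\cG$, so $\tilde w_i>1$. Part 1 follows.

\medskip\noindent
\emph{Step 2: decomposition.}
Write $\tilde\mu=\sum_r\theta_r\tilde\mu^{(r)}$, where $\tilde\mu^{(r)}$ uses only $\cS_r$. Both criteria are convex in the estimator, so it suffices to bound the $\theta$-average of their values at the $\tilde\mu^{(r)}$. Fix $r$, and define $\bar\phi$ and $R$ by
\begin{equation}\label{eq:dec}
\bar\phi=\bar m_1-\bar m_0+S\bar w_T(Y-\bar m_T),\qquad \tilde\mu^{(r)}=\PP_n\bar\phi+R .
\end{equation}
On $\cG$, $R$ is the difference between the two arms of $\sum_lc_ln^{-1}\sum_{I\in\mathcal I_l}R_I$. Off $\cG$, both $R$ and this expression are bounded by $Cn^2\sum_i(1+|Y_i|)$. By \eqref{eq:good} they differ by $O(n^{-p})$ in $L_2$, for every $p$. Now \eqref{eq:rich} and Lemmas \ref{lem:bias} and \ref{lem:var} give
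\begin{equation}\label{eq:R}
|\E R|\le Ch^\beta\nu^J,\qquad \Var R\le C\nu/n,\qquad |\Cov(\PP_n\bar\phi,R)|\le C\nu/n .
\end{equation}
For the last bound we used $\Cov\{\bar\phi(O_i),R_I\}=\Cov\{\bar\phi(O_i),\E(R_I\mid O_i)\}$ and $\Var\bar\phi\le C$.

Next,
\begin{equation}\label{eq:phibar}
\bar\phi=L+S\bar w_T\varepsilon+\Lambda,\qquad \Lambda=(A_1\bar w_1-1)z_1-(A_0\bar w_0-1)z_0 .
\end{equation}
Here $|\Lambda|\le Ch^\beta$ and $\E(\Lambda\mid X)=\pi_0e_0z_0-\pi_1e_1z_1$. Let $\Delta_r^2=\sum_t\|w_t-\Pi_t^rw_t\|_{(t)}^2$. Then $\Delta_0\le C$, and $\Delta_r\le Ch^\alpha$ for $r\ge1$. We obtain
\begin{equation}\label{eq:pop}
|\E\bar\phi-\mu|+|\Cov(L,\Lambda)|\le Ch^\beta\Delta_r,\qquad |\bar\phi-\phi|\le C(h^\alpha|\varepsilon|+h^\beta).
\end{equation}
Part 2 follows from \eqref{eq:R}, \eqref{eq:pop} and
\[
\cR_n(\tilde\mu^{(r)},P)\le2\Var(\bar\phi-\phi)+2n(\E\bar\phi-\mu)^2+2n\,\E R^2 .
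\]

\medskip\noindent
\emph{Step 3: the variance saving.}
Let $P\in\cP_\sigma$. We have $\Vo=\Var L+\sum_t\langle\sigma_t^2w_t,w_t\rangle_t$. The term $S\bar w_T\varepsilon$ in \eqref{eq:phibar} is centered given $(X,T)$. Expanding $w_t=\bar w_t+e_t$ therefore gives
\begin{equation}\label{eq:vardiff}
\Var\bar\phi-\Vo=2\Cov(L,\Lambda)+\Var\Lambda-\sum_t\big\{\langle\sigma_t^2e_t,e_t\rangle_t+2\langle e_t,\sigma_t^2\bar w_t\rangle_t\big\}.
\end{equation}
To bound the last inner product, we approximate $\sigma_t^2\bar w_t$ from $\cS_r$. Choose $f_1\in\cS_1$ and $f_0\in\cS_0$ with $\|\sigma_t^2-f_1\|_\infty\le Ch^\beta$ and $\|\sigma_t^2-f_0\|_\infty\le C\eta$. Put $\check w_t=\Pi_t^{r-1}w_t$. The function $f_1\check w_t+f_0(\bar w_t-\check w_t)$ lies in $\cS_r$, so it is orthogonal to $e_t$. It differs from $\sigma_t^2\bar w_t$ by
\[
(\sigma_t^2-f_1)\check w_t+(\sigma_t^2-f_0)(\bar w_t-\check w_t).
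\]
Since the spaces are nested, $\|\bar w_t-\check w_t\|_{(t)}\le\Delta_{r-1}$. Hence
\[
2|\langle e_t,\sigma_t^2\bar w_t\rangle_t|\le C\|e_t\|_{(t)}(h^\beta+\eta\Delta_{r-1})
\le\frac{\|e_t\|_{(t)}^2}{2M}+C(h^{2\beta}+\eta^2\Delta_{r-1}^2).
\]
If $\sigma_t^2$ is constant, the left side is zero. Also $\langle\sigma_t^2e_t,e_t\rangle_t\ge\|e_t\|_{(t)}^2/M$. Combining these bounds with \eqref{eq:R}, \eqref{eq:pop} and \eqref{eq:vardiff} yields
\begin{equation}\label{eq:Er}
\cE_n(\tilde\mu^{(r)},P)\le C(\nu+h^{2\beta}+nh^{2\beta}\nu^{2J})+\Big(Cnh^{2\beta}-\frac1{2M}\Big)\Delta_r^2+C\eta^2\Delta_{r-1}^2 .
\end{equation}

\medskip\noindent
\emph{Step 4: averaging over degrees.}
Since $\eta\theta_{r+1}=\theta_r$ and $\theta_1\le\eta^{\bar r-1}$,
\[
\sum_{r=1}^{\bar r}\theta_r\eta^2\Delta_{r-1}^2\le C\eta^{\bar r+1}+\eta\sum_{r=1}^{\bar r}\theta_r\Delta_r^2 .
\]
We have $\eta^{\bar r+1}\le h^{2\beta}$ because $\bar r\ge1\vee2\beta$. Since $\eta\to0$, the second term is absorbed by half of the negative term in \eqref{eq:Er}. Thus
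\[
\cE_n(\tilde\mu,P)\le C(\nu+h^{2\beta}+nh^{2\beta}\nu^{2J})+\Big(Cnh^{2\beta}-\frac1{4M}\Big)\sum_{r=1}^{\bar r}\theta_r\Delta_r^2 .
\]
The last sum is at most $Ch^{2\alpha}$, which proves part 3. \qed

\subsection{Proof of Corollary \ref{cor:main}}

We have $\nu\asymp n^{d/\gamma-1}$, and the choice of $J$ gives $n\nu^{2J}=O(1)$. Also, $h^{2s}=O(\nu)$ if $\gamma\le2s+d$, and $nh^{2\alpha+2\beta}=O(\nu)$ if $\gamma\le\alpha+\beta+d/2$. For $\gamma=\gamma_R$, every term in part 2 of Theorem \ref{thm:upper} is therefore $O(\nu)$.

For $\gamma=\gamma_E$ we have $\gamma\le2\beta+d$, and either $\gamma\le\alpha+\beta+d/2$ or $\gamma=2\beta$. In the first case every term in part 3 is $O(\nu)$. In the second case $nh^{2\beta}\le C_0^{-2\beta}$, so the positive part vanishes for large $C_0$. The lower bounds are those of Theorem \ref{thm:lower}. \qed

\section{Proof of Results in Section \ref{sec:adapt}}

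A subscript $k$ refers to the resolution $h_k=2^{-k}$. Put $\nu_k=\kappa_k/n$ and $t_k=\sqrt{\kappa_k\log n}/n$, and let $\bar F_k=(\bar w_0,\bar w_1,\bar m_0,\bar m_1)$.

\begin{lemma}\label{lem:dev}
For $P\in\cP_e(\alpha,\beta)$, with probability $1-O(n^{-6})$, all $k_0\le k\le k_1$ satisfy
\[
\|\hat F_k-\bar F_k\|_{L_2(dx)}\le C\sqrt{\nu_k},\qquad
|\tilde\mu_k-\mo|\le C\Big(t_k+h_k^{\alpha+\beta}+h_k^{\alpha\wedge\beta}\sqrt{\frac{\log n}{n}}\Big).
\]
The constant $C$ depends only on $(M,d,q,\delta,J)$.
\end{lemma}

\begin{proof}
Fix $k$, an arm and an interval $I$ of size $N$. Let $\Xi_j$ be either $U_j^\top\Gamma(\hat\Sigma_j)V_j/\nu$ or $(|U_j|^2+|V_j|^2)/\nu$. In the Poisson version the $\Xi_j$ are independent. All conditional moments of $\varepsilon$ are now bounded, so Lemma \ref{lem:mom} gives $\|\Xi_j\|_p\le C_p$ for every $p$. Truncate each $\Xi_j$ at $\pm\kappa^{1/4}$. Since $\kappa\ge n^\delta$, the probability of any truncation and the total change in the means are $O(n^{-p})$ for every $p$. Bernstein's inequality then shows that, for large $C$,
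\[
\Big|\sum_j(\Xi_j-\E_{\rm Poi}\Xi_j)\Big|\le C\sqrt{\kappa\log n}
\]
with probability $1-O(n^{-9})$. A Poisson variable with mean $N$ equals $N$ with probability at least $c/\sqrt N$. The same inequality, still centered at the Poisson means, thus holds for the actual sample with probability $1-O(n^{-8})$. Take a union bound over the $O(n\log n)$ choices, and intersect with $\cG$ at every level.

The first choice of $\Xi_j$ gives $|R_I-\E_{\rm Poi}R_I|\le Ct_k$. The Poisson case of Lemma \ref{lem:bias}, \eqref{eq:rich} and $\nu^J\le1/n$ then give $|R|\le Ct_k$ in \eqref{eq:dec}. By \eqref{eq:pop} and Bernstein's inequality for subexponential variables,
\[
|\PP_n(\bar\phi-\phi)|\le C\big(h_k^{\alpha+\beta}+h_k^{\alpha\wedge\beta}\sqrt{(\log n)/n}\big)
\]
with probability $1-O(n^{-7})$. This proves the second claim.

For the first claim take $I=\{1,\dots,n\}$. On $Q_j$ we have $\hat w-\bar w=B_j^\top\hat\Sigma_j^{-1}U_j$ and $\hat m-\bar m=B_j^\top\hat\Sigma_j^{-1}V_j$. The squared $L_2(dx)$ norms of these differences sum to at most $C\kappa^{-1}\sum_j(|U_j|^2+|V_j|^2)$. By the second choice of $\Xi_j$, this is at most $C\nu_k$.
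\end{proof}

\subsection{Proof of Theorem \ref{thm:adapt}}

Let $k^*$ be the smallest $k$ with $h_k^{2(\alpha\wedge\beta)}\le\nu_k$, and let $k^\circ$ be the smallest $k$ with $h_k^{\alpha+\beta}\le t_k$. By the choice of $\delta$, both lie between $k_0$ and $k_1$. Moreover,
\[
\nu_{k^*}\asymp n^{-\frac{2\alpha}{2\alpha+d}}+n^{-\frac{2\beta}{2\beta+d}},\qquad nt_{k^\circ}^2\asymp\ell_n .
\]
Put $\bar k=k^*\vee k^\circ$ and $\varrho=t_{k^\circ}+\sqrt{\nu_{k^*}/n}$. We must show that $\|\tilde\mu^{\rm ad}-\mo\|_2\le C\varrho$.

By \eqref{eq:dec}, \eqref{eq:good} and Lemma \ref{lem:mom}, $\|\tilde\mu_k\|_4\le C$ for every $k$. Hence $\|\tilde\mu^{\rm ad}-\mo\|_4\le C\log n$, and the complement of the event in Lemma \ref{lem:dev} contributes $o(1/n)$ to the $L_2$ norm.

On that event, Lemma \ref{lem:proj} and the definition of $\bar k$ show that every $k\ge\bar k$ satisfies $|Z_k|\le Ct_k$ and $\|\hat F_{k+1}-\hat F_k\|_{L_2(dx)}\le C\sqrt{\nu_k}$. For large $C_1$, all these levels are dropped from \eqref{eq:adapt}. Thus $\tilde\mu^{\rm ad}$ equals $\tilde\mu_{\bar k}$ minus the sum of the dropped $Z_k$ with $k<\bar k$. Any dropped level satisfies $|Z_k|\le C_1t_k$ and, by Lemma \ref{lem:dev},
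\begin{equation}\label{eq:small}
\|\bar F_{k+1}-\bar F_k\|_{L_2(dx)}\le(C_1+C)\sqrt{\nu_k}.
\end{equation}
Let $\mathcal K$ be the nonrandom set of $k\in[k^\circ,k^*)$ that satisfy \eqref{eq:small}. On the event of Lemma \ref{lem:dev},
\[
|\tilde\mu^{\rm ad}-\mo|\le|\tilde\mu_{\bar k}-\mo|+C_1\sum_{k_0\le k<k^\circ}t_k+\sum_{k\in\mathcal K}|Z_k| .
\]
The first term has $L_2$ norm at most $C\varrho$, by Theorem \ref{thm:upper}. The second is a geometric sum bounded by $Ct_{k^\circ}$.

For the third term, the functions in $\bar F_k$ and the conditional variances are bounded. Hence \eqref{eq:small} gives $\Var(\bar\phi_{k+1}-\bar\phi_k)\le C\nu_k$ for $k\in\mathcal K$. Together with \eqref{eq:R} and \eqref{eq:pop}, this yields $\|Z_k\|_2\le C(h_k^{\alpha+\beta}+\sqrt{\nu_k/n})$. Summing the two geometric series over $k^\circ\le k<k^*$ gives at most $C\varrho$. \qed

\subsection{Proof of Theorem \ref{thm:price}}

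We use a change of measure in the manner of Brown and Low (1996). Take the submodel of Appendix \ref{app:lower} with $\tau=0$, with $\lambda'=\lambda$ uniform, and with
\[
h^{-1}=\big\lceil(n^2/\log n)^{1/(2\alpha+2\beta+d)}\big\rceil,\qquad a=c'h^\alpha,\qquad b=c'h^\beta,
\]
where $c'\le c_0$. Call this mixture $\mathbb Q_1$. Obtain $\mathbb Q_0$ by replacing $b$ with $0$ if $\alpha\le\beta$, and $a$ with $0$ otherwise. The components of $\mathbb Q_0$ lie in $\cP_e(\alpha',\beta')$.

With $\vartheta=v_0\sqrt n\,ab$ we have $\vartheta^2\asymp\ell_n$. Since $|\alpha-\beta|<d/2$, the quantity $n(a\wedge b)^2$ grows at least as a positive power of $n$. After decreasing $\epsilon_0$ if necessary,
\begin{equation}\label{eq:ab}
(a\vee b)^2\le n^{-\epsilon_0}\vartheta^2 .
\end{equation}

We first bound the likelihood ratio, given the covariates. Suppose $\alpha\le\beta$, and let $q_0$ be the standard normal density of the outcomes in $Q_j$. By \eqref{eq:mix}, the likelihood ratio in this cube is $(\bar q/q_0)(1+\hat\lambda_j\hat\lambda_j')$. We have
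\[
\int\hat\lambda_j\,\bar p=0,\qquad \int q_\pm^2/q_0=e^{b^2F_j},\qquad \int q_+q_-/q_0=e^{-b^2F_j}.
\]
The second moment of the ratio under $\mathbb Q_0$ is therefore
\[
\cosh(b^2F_j)+\sinh(b^2F_j)\int\hat\lambda_j^2\,\bar p\le\exp(3a^2b^2F_j^2).
\]
Here we used \eqref{eq:post}, $b\le a$, and $\cosh x+y\sinh x\le\exp(x^2/2+xy)$ for $x,y\ge0$.

If $\alpha>\beta$, exchange the roles of $p$ and $q$. With $p_0$ the uniform law on signs,
\[
\int p_\pm^2/p_0=\prod_i\{1+a^2\psi_j(X_i)^2\},\qquad \int p_+p_-/p_0=\prod_i\{1-a^2\psi_j(X_i)^2\}.
\]
Expanding the products shows that their half-sum is at most $\cosh(a^2F_j)$ and their half-difference is at most $\sinh(a^2F_j)$. The same bound follows.

By \eqref{eq:F}, the event $\mathcal X=\{\sum_jF_j^2\le8n^2/\kappa\}$ has probability at least $3/4$. Multiplying over cubes, and taking $c'$ small, we get
\begin{equation}\label{eq:chi}
\E_{\mathbb Q_0}\big\{(d\mathbb Q_1/d\mathbb Q_0)^2;\mathcal X\big\}\le\exp(24a^2b^2n^2/\kappa)\le n^{24(c')^4}\le n^{\epsilon_0/2}.
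\end{equation}

Under $\mathbb Q_0$ we have $\E D^2\le b^2$. The premise of the theorem, \eqref{eq:GD} and \eqref{eq:ab} then give $\E_{\mathbb Q_0}G^2\le Cn^{-\epsilon_0}\vartheta^2$. Hence $\mathbb Q_0(|G|>\vartheta/2)\le Cn^{-\epsilon_0}$. By \eqref{eq:chi} and the Cauchy--Schwarz inequality,
\[
\mathbb Q_1(|G|>\vartheta/2)\le1/4+Cn^{-\epsilon_0/4}.
\]
Under $\mathbb Q_1$ we have $\|D+\xi-\vartheta\|_2\le b+2a=o(\vartheta)$. By \eqref{eq:GD}, $\sqrt n(\hat\mu-\mo)\ge\vartheta/2$ with probability at least $1/2$. Some component of $\mathbb Q_1$ thus has $\cR_n\ge\vartheta^2/8\ge c\,\ell_n$. \qed

\end{document}
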